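# Limits of common synthetic shocks in static quadratic Gaussian rational inattention problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fulton (2018) shows that a rationally inattentive agent with a quadratic loss and a Gaussian prior loses nothing by attending separately to suitably chosen synthetic shocks. This paper determines how far that result extends when one system of synthetic shocks, observed with independent Gaussian noise, must serve $m$ types of agent with a common prior and different losses. We construct independent shocks under which $m$ times the capacity compensates every type at every capacity level. In the worst case over losses and dimensions the multiple $m$ is exact, and correlated synthetic shocks cannot bring it below $m-1$. Without extra capacity, the share of the value of attention that can be guaranteed to all types is of order $1/\sqrt m$, whether or not the synthetic shocks may be correlated. For $m$ price setters with a capacity of $\kappa$ nats, $1\le\kappa\le m$, the share is of order $\sqrt{(\kappa/m)\ln(em/\kappa)}$.

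JEL Classification: D81, D83, E31

Keywords: Rational inattention, independence assumption, heterogeneous agents, price setting

## 1 Introduction

Applications of rational inattention often fix a list of shocks and let each agent choose only how precisely to observe each one. The list may contain aggregate and idiosyncratic conditions, as in Maćkowiak and Wiederholt (2009), or risk factors, as in Kacperczyk et al. (2016). Fulton (2018) shows that such restrictions generally lead to suboptimal decisions. He also shows that for a single agent the fault lies entirely with the list. Every static quadratic Gaussian tracking problem has canonical synthetic shocks, and separate attention to these is fully optimal.

The canonical shocks depend on the agent's loss. A modeler with several types of agent, or an agency that publishes indices for several audiences, must therefore compromise. We ask how good the best compromise is when it can be tailored to the losses of all $m$ types.

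Our first result measures the cost in capacity. There is always a system of independent synthetic shocks under which every type, given $m$ times its capacity, does as well as it would without restrictions. The same system works at all capacity levels. An explicit example shows that no smaller multiple has this property in all dimensions, and that arbitrary nonsingular transformations of the shocks still require at least $m-1$.

This suggests that without extra capacity a type might keep only a share $1/m$ of the value of its attention. Our second result shows that the correct order is $1/\sqrt m$. More generally, suppose that capacity is multiplied by $\gamma$ and that $qn$ signals are offered about $n$ shocks, where $\gamma$ and $q$ are integers with $\gamma q\le m$. The share that can be guaranteed is then of order $\sqrt{\gamma q/m}$. The impossibility result covers every menu of linear signals with independent Gaussian noise, even one designed for a single known capacity.

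As an application, we consider price setters, each of which tracks one linear combination of the shocks. With a capacity of $\kappa\ge1$ nats, an unrestricted firm passes through at least 86 percent of a change in its target price. Under the best common system of shocks, and for $\kappa\le m$, the worst-case figure is of order $\sqrt{(\kappa/m)\ln(em/\kappa)}$.

The closest work is Fulton (2018), which builds on Sims (2003) and settles the case $m=1$. Kőszegi and Matějka (2020) and Miao et al. (2022) also solve multivariate problems for a single decision maker. Several quadratic objectives share one representation in fair principal component analysis (Samadi et al., 2018) and in Lipnowski and Ravid (2026), and several tasks share one rate-limited representation in Stiles and Wornell (2026). Here only the menu is shared, and each type makes its own selection from it. Flury (1984) fits a common eigenbasis to several covariance matrices, under the hypothesis that one exists. We know of no earlier worst-case bounds for the problem studied here. Borrowed tools are credited where they appear.

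## 2 Problem

The target $\alpha\in\mathbb R^n$ is Gaussian, with a nonsingular prior covariance matrix common to all agents. After an affine change of variables we may take $\alpha\sim N(0,I)$. Type $j=1,\dots,m$ has a positive semidefinite loss matrix $W_j$. A posterior covariance matrix $P_+$ gives it the loss $\operatorname{tr}(W_jP_+)$ and uses $-\frac12\ln\det P_+$ nats of capacity.

**Definition 1:** The value of attention to type $j$ is

$$V_j(\kappa)=\max\left\{\operatorname{tr}\big(W_j(I-P_+)\big):\ 0<P_+\le I,\ -\tfrac12\ln\det P_+\le\kappa\right\}.$$

Let $d_{j1}\ge\dots\ge d_{jn}$ be the eigenvalues of $W_j$, and fix corresponding orthonormal eigenvectors. These define the canonical shocks of type $j$. Let $E_{jk}$ be the span of the first $k$ of them. By Theorems 1 and 2 of Fulton (2018),

$$V_j(\kappa)=\max\left\{\sum_{k=1}^n d_{jk}(1-e^{-2\kappa_k}):\ \kappa_1\ge\dots\ge\kappa_n\ge0,\ \sum_k\kappa_k\le\kappa\right\}.\tag{1}$$

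**Definition 2:** A *menu* of $M$ signals is an $M\times n$ matrix $B$ whose rows $b_i'$ are normalized to unit length. An agent restricted to $B$ observes $b_i'\alpha+\varepsilon_i$ for $i=1,\dots,M$. The noise terms are Gaussian, independent of $\alpha$ and of each other, and the agent chooses their precisions $t_i\ge0$. Thus

$$P_+=(I+K)^{-1},\qquad K=\sum_{i=1}^M t_ib_ib_i'.\tag{2}$$

The restricted value $V_j^B(\kappa)$ is the maximum in Definition 1 over matrices of the form (2). A menu is a *factor system* if $B$ is square and nonsingular. It is an *independent factor system* if $B$ is orthogonal.

This is Fulton's representation form of the tracking problem (his Definition 14), with the loadings fixed and the noise covariance matrix diagonal. In an independent factor system, giving $\kappa_i$ nats to factor $i$ reduces its variance to $e^{-2\kappa_i}$, and capacities add across factors.

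**Definition 3:** A menu $B$ *compensates at multiple* $\gamma\ge1$ if $V_j^B(\gamma\kappa)\ge V_j(\kappa)$ for every $j$ and every $\kappa\ge0$.

When $m=1$, the canonical shocks compensate at multiple one. When $m>1$, correlated factors can do better than independent ones. Take two firms that track $w_1'\alpha$ and $w_2'\alpha$, where $w_1,w_2\in\mathbb R^2$ are neither parallel nor orthogonal. Any independent system forces one firm to track a combination of two factors. The correlated system with rows proportional to $w_1'$ and $w_2'$ serves both perfectly.

We write $\Pi_E$ for the orthogonal projection onto a subspace $E$. For a set $S$ of menu items, $\Pi_S$ is the projection onto the span of $\{b_i:i\in S\}$. All proofs are in Appendix A.

## 3 Solution

An independent factor system serves a type well if a few factors capture a fixed part of each leading canonical subspace.

**Lemma 1:** Let $B$ be orthogonal. Suppose that there are sets $S_{j1}\subseteq\dots\subseteq S_{jn}$ with

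$$|S_{jk}|\le\gamma k,\qquad \operatorname{tr}(\Pi_{S_{jk}}\Pi_{E_{jk}})\ge\theta k,\qquad k=1,\dots,n.\tag{3}$$

Then $\operatorname{tr}(W_j\Pi_{S_{jk}})\ge\theta(d_{j1}+\dots+d_{jk})$ for every $k$, and $V_j^B(\gamma\kappa)\ge\theta V_j(\kappa)$ for every $\kappa$.

### 3.1 The compensating capacity

**Theorem 1:**

a. For any $m$ loss matrices, some independent factor system compensates at multiple $m$.

b. If $1\le\gamma<\dfrac{mn}{m+n-1}$, there are $m$ positive definite $n\times n$ loss matrices for which no independent factor system compensates at multiple $\gamma$.

c. If $m\ge2$ and $1\le\gamma<\dfrac{(m-1)n}{m+n-2}$, there are $m$ positive definite $n\times n$ loss matrices for which no factor system compensates at multiple $\gamma$.

Letting $n\to\infty$, the worst-case multiple is exactly $m$ for independent factors. For arbitrary factor systems it lies between $m-1$ and $m$.

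#### 3.1.1 Illustration: neighboring firms

The example behind parts (b) and (c) treats the shocks as the coefficients of a polynomial $\alpha(x)=\sum_{l=1}^n\alpha_lx^{l-1}$, which describes conditions at location $x$. Firm $j$ is located at $\epsilon j$. It cares most about the level of this curve at its own location, much less about the slope, less again about the curvature, and so on. Define $v_{jl}$ by $v_{jl}'\alpha=\alpha^{(l-1)}(\epsilon j)$, and for large $T$ set

$$W_j=\sum_{l=1}^n e^{-2T^{l-1}}v_{jl}v_{jl}'.\tag{4}$$

A factor system expands the curve in a basis of polynomials. At high capacity, a firm can ignore a factor only if the corresponding polynomial vanishes at its location to a high enough order. When the firms are close together, a well-conditioned basis has at most $n(n-1)/2$ such zeros in total, and the firms must share them. In part (c), one further type that cares equally about all shocks forces the basis to be well conditioned.

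The count resembles the order condition for zero restrictions in structural vector autoregressions (Rubio-Ramírez et al., 2010). Counting vanishing orders of polynomials is a standard device in algebraic geometry (see Eisenbud and Harris, 1983).

### 3.2 The share of value that can be guaranteed

The construction in Theorem 1 spends one factor on each canonical shock of each type. With less capacity it is better to design each factor for about $\sqrt m$ types at once. Earlier factors may then use up the directions that a later type needs. The next lemma rests on the observation that, when this happens, the earlier factors already serve that type.

**Lemma 2:** Let $\gamma\le m$ be a positive integer. For any $m$ loss matrices there is an orthogonal $B$ for which every type has nested sets satisfying (3) with $\theta=\frac1{12}\sqrt{\gamma/m}$.

**Theorem 2:** Let $\gamma$ and $q$ be positive integers with $\gamma q\le m$.

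a. For any $n$ and any $m$ loss matrices, there is a menu $B$ consisting of $q$ independent factor systems such that

$$V_j^B(\gamma\kappa)\ge\frac1{17}\sqrt{\frac{\gamma q}{m}}\;V_j(\kappa)\qquad\text{for all } j \text{ and }\kappa.$$

b. There are a dimension $n$, a capacity $\kappa>0$, and $m$ nonzero loss matrices such that every menu $B$ of at most $qn$ signals satisfies

$$\sum_jV_j^B(\gamma\kappa)\le16\sqrt{\frac{\gamma q}{m}}\;\sum_jV_j(\kappa).$$

Part (a) protects every type at every capacity. Part (b) lets the designer know the capacity, use any signals, and maximize only the total value. These advantages improve the worst case by at most a constant factor. Capacity and menu size are also interchangeable at this level of accuracy, since only their product matters.

The case $\gamma=q=1$ gives an approximate simultaneous diagonalization with a constant that does not depend on the dimension.

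**Corollary:** For any $m$ positive semidefinite matrices there is an orthonormal basis in which, for every matrix and every $k$, the sum of the $k$ largest diagonal entries is at least $1/(12\sqrt m)$ times the sum of the $k$ largest eigenvalues. The statement is false with any constant larger than $16/\sqrt m$.

## 4 Representations

Theorem 2(b) must cover menus with almost collinear signals. An agent can take differences of such signals and learn about a direction that is nearly orthogonal to every item on the menu. We handle this by representing noisy attention to the whole menu through exact observation of a small random part of it.

**Lemma 3:** If $P_+$ has the form (2) and uses at most $\kappa$ nats, there is a random set $S$ of menu items with

$$I-P_+=\mathbb E\,\Pi_S,\qquad \mathbb E|S|\le2\kappa.$$

The identity is a known property of determinantal sampling (see Dereziński et al., 2020), and we include its short proof.

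It remains to show that no menu has small subsets that fit many random losses. The following lemma bounds the quality of a fit by the number of free parameters, with no restriction on their size. Its proof uses tensor powers, in the spirit of Barvinok (2002).

**Lemma 4:** Let $f$ map $\mathbb R^D$ to a Euclidean space, with each coordinate a quadratic form. Let $\xi$ be a standard Gaussian vector in that space, and set

$$Z=\sup_{z:\,f(z)\ne0}\frac{\langle\xi,f(z)\rangle^2}{\|f(z)\|^2},$$

with $Z=0$ if $f$ vanishes identically. Then $\Pr(Z>5D+4t)\le e^{-t}$ for all $t\ge0$.

Combining the two lemmas gives a bound that holds for all menus at once.

**Lemma 5:** Fix $m,n,r,M$. Let $W_j=G_jG_j'$, where the $G_j$ are independent $n\times r$ matrices of independent standard Gaussian variables. Put $\ell=\max\{0,\ln(m/n)\}$. With probability at least $1-1/e$, every menu of at most $M$ signals and every $\kappa\ge0$ satisfy

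$$\sum_jV_j^B(\kappa)\le5Mn+4M\min\{m,n\}+4+2\kappa m(5r+4\ell).\tag{5}$$

## 5 Application: price setting

In the price-setting problem of Fulton (2018, Section 5.1), a firm tracks a profit-maximizing price that is linear in the shocks. Let firm $j$ have the target $p_j^*=w_j'\alpha$ with $w_j\ne0$, so that $W_j=w_jw_j'$. Its price $p_j$ is the conditional expectation of $p_j^*$. Under a menu $B$, its responsiveness is

$$R_j=\frac{\operatorname{Cov}(p_j,p_j^*)}{\operatorname{Var}(p_j^*)}=\frac{V_j^B(\kappa)}{\|w_j\|^2}.$$

An unrestricted firm has responsiveness $1-e^{-2\kappa}$. Let $\bar R$ be the average of the $R_j$ with weights proportional to $\|w_j\|^2$.

**Theorem 3:** Let $1\le\kappa\le m$ and $\rho=\sqrt{(\kappa/m)\ln(em/\kappa)}$.

a. For any $n$ and any $m$ firms, some independent factor system, which may depend on $\kappa$, gives $R_j\ge c\rho$ for every $j$. Here $c>0$ is an absolute constant.

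b. For every $n\le m$ and every $M$, there are $m$ firms such that every menu of at most $M$ signals gives

$$\bar R\le\frac{26M}{m}+\frac{20\kappa\ln(em/n)}{n}.$$

In particular, for $n=\lceil m\rho\rceil$ there are $m$ firms for which every factor system gives $\bar R\le72\rho$.

With many firms, separate attention can therefore produce almost complete price rigidity under every definition of the shocks, although each firm has enough capacity to track its target closely. Part (b) also limits what published indices can achieve. If $n$ is large relative to $\kappa\ln m$, a fixed positive level of responsiveness can require a number of indices proportional to the number of firms.

## 6 Conclusion

Canonical synthetic shocks make separate attention costless for one agent. For $m$ types, the best common independent shocks require $m$ times the capacity in the worst case, and at unchanged capacity they guarantee a share of order $1/\sqrt m$. Correlated factors change neither order.

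These are worst-case results with exogenous losses, and we have not optimized the constants in Theorems 2 and 3. For correlated menus we have assumed Gaussian noise. We leave open where the compensating multiple for correlated factors lies between $m-1$ and $m$.

## 7 Appendices

### 7.1 Appendix A: Proofs

#### 7.1.1 Proof of Lemma 1

Drop the index $j$ and set $d_{n+1}=0$. Both families are nested, so (3) gives $\operatorname{tr}(\Pi_{S_k}\Pi_{E_l})\ge\theta\min\{k,l\}$. Since $W=\sum_l(d_l-d_{l+1})\Pi_{E_l}$,

$$\operatorname{tr}(W\Pi_{S_k})\ge\theta\sum_l(d_l-d_{l+1})\min\{k,l\}=\theta\sum_{l\le k}d_l.$$

Let $(\kappa_k)$ solve (1), set $\kappa_{n+1}=0$ and $S_0=\emptyset$, and put $x_k=1-e^{-2\kappa_k}$. Give $\kappa_k$ nats to each factor in $S_k\setminus S_{k-1}$. This uses the capacity

$$\sum_k(\kappa_k-\kappa_{k+1})|S_k|\le\gamma\sum_k\kappa_k\le\gamma\kappa.$$

It gives $I-P_+=\sum_k(x_k-x_{k+1})\Pi_{S_k}$, so its value is at least

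$$\theta\sum_k(x_k-x_{k+1})\sum_{l\le k}d_l=\theta\sum_ld_lx_l=\theta V(\kappa).\qquad∎$$

#### 7.1.2 Proof of Theorem 1

**Part (a):** List the first eigenvector of every type, then the second eigenvector of every type, and so on. Apply the Gram–Schmidt process, discarding dependent vectors. Let $S_k$ index the vectors produced from the first $mk$ entries. Then $|S_k|\le mk$, and their span contains $E_{jk}$ for every $j$. Apply Lemma 1 with $\gamma=m$ and $\theta=1$.

The other two parts follow from one claim.

**Claim:** Let $\mathcal B$ be a compact set of factor systems, let $h$ be a positive integer, and let $1\le\gamma<hn/(h+n-1)$. There are $\epsilon>0$ and $T>1$ such that no $B\in\mathcal B$ compensates the types $j=1,\dots,h$ of (4) at multiple $\gamma$.

For $B\in\mathcal B$, let $\phi_i$ be the polynomial whose coefficient vector is column $i$ of $B^{-1}$. The $\phi_i$ form a basis of the polynomials of degree less than $n$. Let $k_{ij}$ be the order of vanishing of $\phi_i$ at $\epsilon j$.

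*Step 1.* We show that for some $\epsilon>0$, every $B\in\mathcal B$ satisfies

$$\sum_{i,j}k_{ij}\le n(n-1)/2.\tag{6}$$

Otherwise there are violations along a sequence $\epsilon\to0$. Pass to a subsequence on which $B$ converges in $\mathcal B$ and the integers $k_{ij}$ are constant. Each $\phi_i$ is divisible by $\prod_j(x-\epsilon j)^{k_{ij}}$. The remainder on division by a monic polynomial of fixed degree is continuous, so the limit of $\phi_i$ vanishes at zero to order at least $\sum_jk_{ij}$.

The limiting polynomials form a basis. For $k=1,\dots,n$, at most $n-k$ members of a basis are divisible by $x^k$. Their vanishing orders at zero therefore sum to at most $n(n-1)/2$, a contradiction. Fix an $\epsilon$ for which (6) holds.

*Step 2.* Put $A=(BB')^{-1}$ and $\Delta=\operatorname{diag}(t_i)$, so that $P_+^{-1}=B'(A+\Delta)B$. By compactness there is $C\ge1$ with $C^{-1}I\le A\le CI$ on $\mathcal B$. Hence $C^{-1}(I+\Delta)\le A+\Delta\le C(I+\Delta)$. Entry $i$ of $(B')^{-1}v_{jl}$ is $\phi_i^{(l-1)}(\epsilon j)$, and so

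$$v_{jl}'P_+v_{jl}\ge\frac1C\sum_i\frac{\phi_i^{(l-1)}(\epsilon j)^2}{1+t_i},\qquad -\tfrac12\ln\det P_+\ge\tfrac12\sum_i\ln(1+t_i)-n\ln C.\tag{7}$$

*Step 3.* Suppose that for every $T>1$ some $B_T\in\mathcal B$ compensates. Take $T\to\infty$ along a sequence on which $B_T$ converges, and let $k_{ij}$ refer to the limit. Fix $j$ and $1\le k\le n$.

With capacity $kT^k$, an unrestricted agent can give $T^k$ nats to each vector of an orthonormal basis of $\operatorname{span}(v_{j1},\dots,v_{jk})$. By (4), its loss is then $O(e^{-2T^k})$. The restricted agent must attain such a loss with capacity $\gamma kT^k$. Its posterior therefore satisfies

$$v_{jl}'P_+v_{jl}=O\big(e^{-2T^k+2T^{k-1}}\big),\qquad l\le k.$$

If $k_{ij}<k$, take $l=k_{ij}+1$. The derivative in (7), computed for $B_T$, then converges to a nonzero number. The first inequality in (7) gives

$$\tfrac12\ln(1+t_i)\ge T^k-T^{k-1}-O(1).$$

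Insert this in the second inequality, divide by $T^k$, and take the limit. We obtain $\#\{i:k_{ij}<k\}\le\gamma k$. Consequently

$$\sum_ik_{ij}=\sum_{k\ge1}\#\{i:k_{ij}\ge k\}\ge\sum_{k\ge1}(n-\gamma k)_+\ge\frac{n^2}{2\gamma}-\frac n2.$$

The last step is the trapezoid inequality for the convex function $x\mapsto(n-\gamma x)_+$. Summing over $j$ and using (6) gives $\gamma\ge hn/(h+n-1)$. This contradiction proves the claim.

**Part (b):** Apply the claim with $h=m$ and $\mathcal B$ the orthogonal group. The matrices (4) are positive definite because $v_{j1},\dots,v_{jn}$ form a basis.

**Part (c):** Set $W_m=I$ and $\kappa_0=\frac n2\ln(2n)$. At capacity $\kappa_0$, the unrestricted loss of type $m$ is $1/2$.

If $B$ compensates this type, some $K$ in (2) satisfies $\operatorname{tr}(I+K)^{-1}\le1/2$ and $\det(I+K)\le e^{2\gamma\kappa_0}$. The first inequality gives $K\ge I$. The second gives $t_i\le e^{2\gamma\kappa_0}$ for every $i$. Hence $B'B\ge e^{-2\gamma\kappa_0}I$.

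The factor systems satisfying this inequality form a compact set that depends only on $n$ and $\gamma$. Apply the claim to this set with $h=m-1$. ∎

#### 7.1.3 Proof of Lemma 2

We first record a fact about random projections. Let $U$ be a uniformly random $\gamma$-dimensional subspace of a space of dimension $h>\gamma$, and let $u$ be a vector in that space. Then

$$\Pr\left(\|\Pi_Uu\|^2\ge\frac{\gamma}{2h}\|u\|^2\right)\ge\frac19.\tag{8}$$

Indeed, for a unit vector $u$, the variable $\|\Pi_Uu\|^2$ has a beta distribution with mean $\mu=\gamma/h$ and second moment $\gamma(\gamma+2)/(h(h+2))\le3\mu^2$. By Cantelli's inequality it falls below $\mu/2$ with probability at most $2/(2+1/4)=8/9$.

Set $g=\lfloor2\sqrt{\gamma m}\rfloor$ and $N=9\gamma m/g+g$. The ratio $a=g/\sqrt{\gamma m}$ lies in $[4/3,2]$. Therefore $\gamma\le g\le N$, and

$$1+\frac{N+2g}{\gamma}=1+\left(\frac9a+3a\right)\sqrt{\frac m\gamma}\le12\sqrt{\frac m\gamma}=\frac1\theta.\tag{9}$$

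We build an orthonormal list in rounds $k=1,\dots,n$, starting from the empty list and $S_{j0}=\emptyset$. Round $k$ adds at most $N$ vectors and defines the sets $S_{jk}$.

During round $k$, the *mass* of a vector $b$ for type $j$ is $\|\Pi_{E_{jk}}b\|^2$. Call type $j$ *served* if adding at most $\gamma$ listed vectors to $S_{j,k-1}$ gives a set of total mass at least $\theta k$. By induction, $S_{j,k-1}$ already has mass at least $\theta(k-1)$.

*Unserved types.* Suppose that the list has at most $Nk$ vectors, with span $F$, and that type $j$ is unserved. Then $S_{j,k-1}$ has mass less than $\theta k$. Any set of at most $\gamma$ other listed vectors has mass less than $\theta$, so the other listed vectors have total mass at most $\theta Nk/\gamma$. By (9),

$$\operatorname{tr}\big((I-\Pi_F)\Pi_{E_{jk}}\big)\ge k\left(1-\theta-\frac{\theta N}{\gamma}\right)\ge k\,\frac{2g\theta}{\gamma}.$$

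Thus some unit vector $v_j\in E_{jk}$ has a residual $u_j=(I-\Pi_F)v_j$ with

$$\|u_j\|^2\ge2g\theta/\gamma.\tag{10}$$

Every $b\perp F$ has mass at least $(b'v_j)^2=(b'u_j)^2$ for this type.

*Group steps.* While at least $g$ types are unserved, choose $g$ of them and let $H$ be the span of their current residuals. If $\dim H\le\gamma$, take $U=H$. Otherwise, by (8), (10), and averaging, there is a $\gamma$-dimensional $U\subseteq H$ with $\|\Pi_Uu_j\|^2\ge\theta$ for at least $g/9$ of the chosen types. Append an orthonormal basis of $U$. In either case at least $g/9$ more types become served.

*Final step.* When fewer than $g$ types are unserved, append an orthonormal basis of the span of their current residuals. For each such type, the best $\gamma$ new vectors, or all of them if there are fewer, have mass at least $(\gamma/g)\|u_j\|^2\ge\theta$. All types are now served, which defines the sets $S_{jk}$.

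At any point in the round, at most $9m/g$ group steps have been completed. The round therefore adds at most $9\gamma m/g+g=N$ vectors, and the bound $Nk$ holds whenever it is used. After round $n$, complete the list to an orthonormal basis. ∎

#### 7.1.4 Proof of Theorem 2

**Part (a):** Divide the types into $q$ groups of size $\lceil m/q\rceil$, repeating types if necessary. We have $\gamma\le\lceil m/q\rceil\le2m/q$. Apply Lemmas 1 and 2 to each group, and let each type use only its own group's system. The resulting share is at least $\sqrt{\gamma q/m}/(12\sqrt2)$, and $12\sqrt2<17$.

**Part (b):** We use Lemma 5, whose proof below is independent of this theorem. Hold $m,\gamma,q$ fixed and let $r\to\infty$, with

$$n=\left\lceil r\sqrt{\gamma m/q}\right\rceil,\qquad M=qn,\qquad\kappa=r/2.$$

For large $r$ we have $\ell=0$. At capacity $\gamma\kappa$, the right side of (5) is then

$$5qn^2+5\gamma mr^2+O(r)=(10+o(1))\gamma mr^2.$$

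Each $W_j$ has rank at most $r$. Giving half a nat to each of its first $r$ canonical shocks shows that $V_j(\kappa)\ge(1-e^{-1})\operatorname{tr}W_j$. By the law of large numbers, $\sum_j\operatorname{tr}W_j=(1+o(1))mnr$ with probability tending to one.

For large $r$, some realization therefore satisfies both estimates. For that realization and every menu of at most $qn$ signals,

$$\frac{\sum_jV_j^B(\gamma\kappa)}{\sum_jV_j(\kappa)}\le\left(\frac{10}{1-e^{-1}}+o(1)\right)\sqrt{\frac{\gamma q}{m}}.$$

The result follows because $10/(1-e^{-1})<16$. ∎

#### 7.1.5 Proof of the Corollary to Theorem 2

The first statement follows from Lemmas 1 and 2 with $\gamma=1$.

Suppose that it holds with a constant $\theta$. Let $S_{jk}$ be nested sets indexing the $k$ largest diagonal entries of $W_j$. The second paragraph of the proof of Lemma 1 gives $V_j^B(\kappa)\ge\theta V_j(\kappa)$ for all $j$ and $\kappa$. Theorem 2(b) then gives $\theta\le16/\sqrt m$. ∎

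#### 7.1.6 Proof of Lemma 3

Let $A$ have columns $\sqrt{t_i}\,b_i$, so that $K=AA'$. Expansion in principal minors gives $\det(I+K)=\sum_S\det(A_S'A_S)$, where the empty determinant is one. Define

$$\Pr(S)=\det(A_S'A_S)/\det(I+K).$$

Append a column $u$ to $A$. The Gram determinant of $A_S$ together with $u$ is $\det(A_S'A_S)\|(I-\Pi_S)u\|^2$. Therefore

$$1+u'(I+K)^{-1}u=\frac{\det(I+K+uu')}{\det(I+K)}=1+\mathbb E\|(I-\Pi_S)u\|^2.$$

This holds for every $u$, so $P_+=I-\mathbb E\,\Pi_S$.

Sets of positive probability index linearly independent vectors, so $|S|=\operatorname{tr}\Pi_S$. Since $x/(1+x)\le\ln(1+x)$,

$$\mathbb E|S|=\operatorname{tr}\big(K(I+K)^{-1}\big)\le\ln\det(I+K)\le2\kappa.\qquad∎$$

#### 7.1.7 Proof of Lemma 4

Let $\tilde\xi$ be an independent copy of $\xi$, and put $\zeta=(\xi+\mathrm i\tilde\xi)/\sqrt2$. For every real symmetric tensor $A$ of order $k$, Wick's formula gives

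$$\mathbb E|\langle A,\zeta^{\otimes k}\rangle|^2=k!\,\|A\|^2.$$

Let $H_k$ be the real span of the symmetric tensors $f(z)^{\otimes k}$. The map $z\mapsto f(z)^{\otimes k}$ is a homogeneous polynomial of degree $2k$ in $D$ variables. Its values lie in the span of its coefficients, so $\dim H_k\le\binom{2k+D-1}{2k}$.

Take an orthonormal basis $(A_l)$ of $H_k$. If $x=f(z)/\|f(z)\|$, then $x^{\otimes k}$ is a unit vector of $H_k$. The Cauchy–Schwarz inequality gives

$$\big(\langle\xi,x\rangle^2/2\big)^k\le|\langle x^{\otimes k},\zeta^{\otimes k}\rangle|^2\le\sum_l|\langle A_l,\zeta^{\otimes k}\rangle|^2.$$

The right side does not depend on $z$. Hence $\mathbb E(Z/2)^k\le k!\dim H_k$, and

$$\mathbb E\,e^{Z/4}\le\sum_{k\ge0}\binom{2k+D-1}{2k}2^{-k}\le(1-2^{-1/2})^{-D}\le e^{5D/4}.$$

Markov's inequality completes the proof. ∎

#### 7.1.8 Proof of Lemma 5

It suffices to consider menus of exactly $M$ signals. Fix a tuple $\mathbf S=(S_1,\dots,S_m)$ of subsets of $\{1,\dots,M\}$, and write $|\mathbf S|=\sum_j|S_j|$. Consider the map

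$$f(B,X_1,\dots,X_m)=(B_{S_1}'X_1,\dots,B_{S_m}'X_m).$$

Here $B$ is any $M\times n$ matrix, $B_{S_j}$ consists of its rows in $S_j$, and $X_j$ is any $|S_j|\times r$ matrix. Each coordinate of $f$ is a quadratic form in $D=Mn+r|\mathbf S|$ variables.

For fixed $B$, the image of $f$ is a linear space. The projection of $\xi=(G_1,\dots,G_m)$ onto this space has squared length $\sum_j\operatorname{tr}(W_j\Pi_{S_j})$. This quantity is therefore at most the variable $Z$ of Lemma 4, for every $B$.

Apply Lemma 4 with $t=M\min\{m,n\}+\ell|\mathbf S|+1$. Since

$$\sum_{\mathbf S}e^{-\ell|\mathbf S|}=(1+e^{-\ell})^{mM}\le e^{M\min\{m,n\}},$$

the failure probabilities sum to at most $1/e$. Outside the failure events, all $B$ and $\mathbf S$ satisfy

$$\sum_j\operatorname{tr}(W_j\Pi_{S_j})\le5Mn+4M\min\{m,n\}+4+(5r+4\ell)|\mathbf S|.$$

Fix such a realization, a menu, and a capacity. Draw each $S_j$ from the distribution that Lemma 3 assigns to type $j$'s optimal posterior. Taking expectations gives (5). ∎

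#### 7.1.9 Proof of Theorem 3

**Part (a):** Normalize $\|w_j\|=1$, and let $s=\lceil\kappa\rceil$ and $\ell=\ln(em/s)$. It suffices to find an orthonormal basis in which every firm has at most $s$ vectors with

$$\sum_i(b_i'w_j)^2\ge c'\sqrt{s\ell/m},\tag{11}$$

for an absolute $c'>0$. The firm can give $\kappa/s\ge1/2$ nats to each of them. Since $x\ln(e/x)$ increases on $(0,1]$, it then has $R_j\ge(1-e^{-1})c'\rho$.

If $m/s$ is below any fixed constant, (11) follows from Lemma 2 with $\gamma=s$ and $k=1$. We may therefore assume that $m/s$ exceeds a sufficiently large absolute constant. Set

$$g=\left\lceil\sqrt{sm/\ell}\right\rceil,\qquad\tau=\frac{10^{-4}}{g},\qquad N=\left\lceil\frac{36sm}{g}\right\rceil.$$

Then $g\ge\max\{s,\ell\}$ and $N\le37sm/g$, so that $64N\tau\le\ell/4$.

*The process.* We draw orthonormal vectors one at a time, and write $F$ for their current span. A vector $b$ is a *hit* for firm $j$ if $(b'w_j)^2\ge\tau$. A firm is *served* once it has $s$ hits. Before each step, check these conditions in order, and stop if one holds:

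1. Some unserved firm has $\|\Pi_Fw_j\|^2>1/2$.
2. $N$ steps have been made.
3. Fewer than $g$ firms are unserved, or $\dim F^\perp<g$.

Otherwise choose $g$ unserved firms and a $g$-dimensional subspace $H\subseteq F^\perp$ containing their residuals $(I-\Pi_F)w_j$. Draw the next vector uniformly from the unit sphere of $H$.

Suppose that the process stops under condition 3. The residuals of the unserved firms then have squared length at least $1/2$ and span fewer than $g$ dimensions. Append an orthonormal basis of this span. Each unserved firm has at most $s$ new vectors whose squared loadings sum to at least $s/(2g)$. Each served firm has $s$ vectors whose squared loadings sum to at least $s\tau$. Completing the basis gives (11).

It remains to show that the probabilities of stopping under conditions 1 and 2 sum to less than one.

*Condition 2.* By (8) with $\gamma=1$, each chosen firm receives a hit with conditional probability at least $1/9$. Firms receive at most $sm$ hits in total while unserved. The expected number of steps is thus at most $9sm/g$, and condition 2 has probability at most $1/4$.

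*Condition 1.* Fix a firm $j$. At step $i$, put $X_i=(b_i'w_j)^2$ and $\mu_i=\|\Pi_Hw_j\|^2/g\le1/g$. Given the past, $X_i$ is distributed as $\mu_iY$, where $Y=g\xi_1^2/\|\xi\|^2$ and $\xi\sim N(0,I_g)$. We use two estimates:

$$\Pr(Y\ge x)\ge\tfrac17e^{-4x}\quad(0\le x\le g/2),\qquad\mathbb E\,e^{uY}\le e^{2u}\quad(0\le u\le1/4).\tag{12}$$

For the first, the independent events $\xi_1^2\ge4x$ and $\sum_{l\ge2}\xi_l^2\le2g$ together imply $Y\ge x$. The second event has probability at least $1/2$. The first has probability at least

$$\sqrt{2/\pi}\,e^{-(2\sqrt x+1)^2/2}\ge\sqrt{2/\pi}\,e^{-4x-1}\ge\tfrac27e^{-4x}.$$

For the second estimate, $Y$ is the conditional expectation of $\xi_1^2$ given $\xi/\|\xi\|$. Jensen's inequality gives $\mathbb E\,e^{uY}\le(1-2u)^{-1/2}\le e^{2u}$.

Call step $i$ *large* if $\mu_i>1/(16N)$. By (12) with $x=16N\tau$, a large step is a hit with conditional probability at least $p=e^{-\ell/4}/7$. Let $L=\lfloor g/16\rfloor$. The product $Lp$ is at least an absolute constant times $s(m/s)^{1/4}\ell^{-1/2}$. Since $m/s$ is large,

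$$Lp\ge2s(m/s)^{1/5}\ge\max\{2s,\,2m^{1/5}\}.$$

By comparison with a binomial variable and Chernoff's bound, the probability that $L$ large steps occur and leave firm $j$ unserved is at most $e^{-Lp/8}$. Outside this event, whenever the firm is unserved,

$$\sum_i\mu_i\le\frac{N}{16N}+\frac Lg\le\frac18.$$

By (12), $\exp\big(\frac g4\sum_i(X_i-2\mu_i)\big)$ is a nonnegative supermartingale. The probability that $\sum_i(X_i-2\mu_i)$ ever reaches $1/4$ is therefore at most $e^{-g/16}$.

Outside these two events, $\|\Pi_Fw_j\|^2=\sum_iX_i<1/2$ whenever firm $j$ is unserved. A union bound over firms shows that condition 1 has probability at most $2m\exp(-m^{1/5}/4)$. This is less than $1/2$, because $m\ge m/s$ is large.

**Part (b):** The bound is trivial if $m\le26$. Otherwise apply Lemma 5 with $r=1$ and $w_j=G_j$. By Chebyshev's inequality, $\sum_j\|w_j\|^2\ge mn/2$ with probability at least $1-8/(mn)>1/e$. Some realization therefore satisfies both this inequality and (5). For that realization,

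$$\bar R\le\frac{2}{mn}\Big[9Mn+4+2\kappa m\big(5+4\ln(m/n)\big)\Big]\le\frac{26M}{m}+\frac{20\kappa\ln(em/n)}{n}.$$

Finally, $1\le\kappa\le m\rho\le m$. With $M=n=\lceil m\rho\rceil$, the two terms on the right are at most $52\rho$ and $20\rho$. ∎
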